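\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{proposition}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vmu}{\overrightarrow{\mu}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rb}{rb}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the splitting of mass in optimal mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\onehalfspacing
\maketitle

\begin{abstract}
We determine what replaces Brenier's theorem when $n$ absolutely continuous measures on $\R^d$ are carried by a single plan to a common target, fixed or free. For two measures, some optimal plan is always concentrated on the graphs of two mappings. For $n$ measures, some optimal plan sends almost every point to a set of Hausdorff dimension at most $\min(n-2,d)$. No regularity of the densities is needed, and both bounds are sharp. We also show that the Monge problem has no solution for an open set of positive $C^2$ densities.
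\end{abstract}

\section{Introduction}

The model result on the structure of optimal transport plans is Brenier's theorem \cite{Brenier}. Let $\mu$ and $\nu$ be probability measures on $\R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be the set of measures with marginals $\mu$ and $\nu$. If $\mu$ is absolutely continuous, then
$$
\int |x-y|^2\; d\pi
$$
has a unique minimizer in $\Pi(\mu,\nu)$, and its conditional measures $\pi^x$ are Dirac measures. In other words, mass does not split.

This paper concerns the problem of optimal mixing, studied by Sokolov \cite{Sokolov}. Here $\mu$ is the average of probability measures $\mu_1,\dots,\mu_n$, and the same kernel has to take each of them to $\nu$:
\begin{equation}\label{mixing}
\int \pi^x(\cdot)\; d\mu_i=\nu,\qquad 1\leq i\leq n.
\end{equation}
The measure $\nu$ is either given or optimized as well. For atomless measures, Lyapunov's theorem provides mappings that satisfy (\ref{mixing}). The question is whether one of them is optimal and, if not, how much splitting is unavoidable.

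Mixing is a case of the simultaneous transport problem of Wang and Zhang \cite{WZ}. In \cite{Sokolov}, the Monge and Kantorovich values of the mixing problem are shown to be equal on compact Souslin spaces. An optimal mapping is obtained there when the densities $\frac{d\mu_i}{d\mu}$ are simple and almost everywhere continuous.

In the more recent paper \cite{GSCBK}, the marginal constraints are replaced by Kullback--Leibler penalties. For positive $C^2$ densities, the solutions of that problem are shown to be mappings.

Condition (\ref{mixing}) is also a mean-independence constraint of the kind used in vector quantile regression, for which the existence of dual solutions is studied in \cite{CCG,CMS}. For two measures and a free scalar target, a closely related problem arises in fair regression. In \cite{DG} it is solved by a mapping under an additional non-degeneracy assumption.

We answer the question for arbitrary absolutely continuous $\mu_1,\dots,\mu_n$ and an arbitrary target, all with finite second moments. The optimal plan can always be chosen so that the support of $\pi^x$ is as follows.
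\begin{center}
\begin{tabular}{ll}
$n=1$: & one point (Brenier's theorem);\\
$n=2$: & at most two points;\\
$n\geq3$: & a set of Hausdorff dimension at most $\min(n-2,d)$.
\end{tabular}
\end{center}
Each bound is attained by a problem with a unique solution. Thus two mappings always suffice for two measures, in every dimension, while countably many may not suffice for three measures on the line.

Similar structures are known in other problems. Gangbo and McCann \cite{GM} found two-valued optimal plans between boundaries of convex bodies. Ghoussoub, Kim and Lim \cite{GKL} studied martingale plans whose conditional measures lie on the extreme points of convex sets. Our proof follows Sudakov's idea \cite{Sudakov} of rebuilding a plan on the faces of a potential, and it relies on a theorem of Caravenna and Daneri \cite{CD}.

In section \ref{sec:problem}, we state the problems and describe all optimal plans by one convex function on $\R^{d+n-1}$. In section \ref{sec:lemmas}, we study its subdifferentials. In section \ref{sec:main}, we prove the bounds above (Theorem \ref{main}). In section \ref{sec:sharp}, we prove their sharpness for $n\geq3$ (Theorem \ref{sharp}). In section \ref{sec:monge}, we show that for every $n\geq2$ there is no optimal mapping on an open set of positive $C^2$ densities (Theorem \ref{open}), in contrast with the penalized problem. We also show that $C^2$ cannot be replaced there by $C^{1,\alpha}$ with $\alpha<1$.

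\section{Problem statements and an optimality criterion}\label{sec:problem}

Throughout, $n\geq2$, $m:=n-1$, and $\mu_1,\dots,\mu_n,\nu$ are Borel probability measures on $\R^d$ with finite second moments. The measures $\mu_i$ are absolutely continuous with respect to Lebesgue measure $\lambda$. Put $\mu:=\frac1n\sum_i\mu_i$ and $\rho_i:=\frac{d\mu_i}{d\mu}$.

Fix a bounded Borel mapping $h:\R^d\to\R^m$ whose components span the same subspace of $L^\infty(\mu)$ as the functions $\rho_i-1$. For example, $h=(\rho_1-1,\dots,\rho_m-1)$ will do. For a plan $\pi$ with first marginal $\mu$, the left-hand side of (\ref{mixing}) is independent of $i$ exactly when
\begin{equation}\label{con}
\int h(x)\varphi(y)\; d\pi=0\quad\text{for all bounded Borel }\varphi,
\end{equation}
that is, when $\int h\,d\pi^y=0$ for almost every $y$. Let $\Pi(\vmu)$ be the set of such plans, and let $\Pi(\vmu,\nu):=\Pi(\vmu)\cap\Pi(\mu,\nu)$. The problems with a fixed and a free target are
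\begin{equation}\label{fixed}
\inf\left\{\int|x-y|^2\; d\pi\;:\;\pi\in\Pi(\vmu,\nu)\right\},
\end{equation}
\begin{equation}\label{free}
\inf\left\{\int|x-y|^2\; d\pi\;:\;\pi\in\Pi(\vmu)\right\},
\end{equation}
and the Monge problem is
\begin{equation}\label{monge}
\inf\left\{\int|x-T(x)|^2\; d\mu\;:\;\mu_i\circ T^{-1}=\nu,\ 1\leq i\leq n\right\}.
\end{equation}

The infima in (\ref{fixed}) and (\ref{free}) are attained. Indeed, $\mu\otimes\nu$ is admissible, and minimizing sequences have bounded second moments, so they are uniformly tight. It is enough to check (\ref{con}) for bounded continuous $\varphi$. This condition passes to weak limits, because the first marginal is fixed and $h$ can be approximated in $L^1(\mu)$ by bounded continuous mappings.

\begin{remark}\label{realize}
In examples we will prescribe $\mu$ and a bounded mapping $h:\R^d\to\R^l$ with $l\leq m$ and $\int h\,d\mu=0$. Choose vectors $b_1,\dots,b_n$ that span $\R^l$, sum to zero, and are so short that $|b_i\cdot h|\leq\frac12$. Then $\mu_i:=(1+b_i\cdot h)\mu$ are mutually equivalent probability measures with average $\mu$, and their mixing constraint is (\ref{con}).
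\end{remark}

The next lemma is a form of dual attainment. Under other assumptions, such results are proved in \cite{CCG,CMS}. As in \cite{CCG}, we use Koml\'os's theorem \cite{Komlos}: a bounded sequence in $L^1$ has a subsequence such that the Ces\`aro means of all its further subsequences converge almost everywhere to one integrable function.

\begin{lemma}\label{dual}
There exist a Borel mapping $w\in L^1(\nu;\R^m)$ and a proper lower semi-continuous convex function $U$ on $\R^{d+m}$ with the following property. Put
$$
z(x):=(x,h(x)),\qquad p(y):=(y,w(y)).
$$
A plan $\pi\in\Pi(\vmu,\nu)$ solves (\ref{fixed}) if and only if
\begin{equation}\label{contact}
p(y)\in\partial U(z(x))\qquad\pi\text{-a.e.}
\end{equation}
If $H:=\int hh^T d\mu$ is invertible, then $\|w\|_{L^1(\nu)}$ is bounded in terms of upper bounds for $\sup|h|$, $\|H^{-1}\|$ and the second moments of $\mu$ and $\nu$.
\end{lemma}

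\begin{proof}
We may assume that $H$ is invertible. Otherwise we keep a maximal independent set of components of $h$, put the other components of $w$ equal to zero, and let $U$ be independent of the corresponding variables.

Problem (\ref{fixed}) amounts to finding $\mathcal V:=\max\int x\cdot y\,d\pi$ over $\Pi(\vmu,\nu)$. For $a\in L^2(\mu)$ and $b\in L^2(\nu)$, the functional $\int a(x)b(y)\,d\pi$ is continuous on the weakly compact set $\Pi(\mu,\nu)$. By the minimax theorem,
$$
\mathcal V=\inf_{w}\ \max_{\pi\in\Pi(\mu,\nu)}\int\big(x\cdot y+h(x)\cdot w(y)\big)\; d\pi,
$$
where $w$ runs over bounded Borel mappings. Take a minimizing sequence $w_j$. Since $\int h\,d\mu=0$, we may assume that $\int w_j\,d\nu=0$. The classical quadratic duality in $\R^{d+m}$ gives $u_j\in L^1(\mu)$ and $v_j\in L^1(\nu)$ with $\int v_j\,d\nu=0$, $\int u_j\,d\mu\to\mathcal V$ and
$$
f_j(x,y):=u_j(x)+v_j(y)-h(x)\cdot w_j(y)\geq x\cdot y.
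$$
As $\int f_j\,d(\mu\otimes\nu)\to\mathcal V$, the functions $f_j$ are bounded in $L^1(\mu\otimes\nu)$. The identities
$$
u_j=\int f_j\,d\nu,\qquad v_j=\int (f_j-u_j)\,d\mu,\qquad Hw_j=-\int (f_j-u_j)h\,d\mu
$$
show that $u_j,v_j,w_j$ are bounded in $L^1$. Along a subsequence, their Ces\`aro means converge to finite limits $u,v,w$ on Borel sets $X_0,Y_0$ of full measure. Fatou's lemma gives the stated bound on $w$. On $X_0\times Y_0$ we have
$$
s(x,y):=u(x)+v(y)-z(x)\cdot p(y)\geq0.
$$

If $\pi$ is optimal, then $\int(f_j-x\cdot y)\,d\pi\to0$, so $\int s\,d\pi=0$ by Fatou's lemma. For every $\pi\in\Pi(\vmu,\nu)$,
$$
\int s\,d\pi=\int u\,d\mu+\int v\,d\nu-\int x\cdot y\,d\pi.
$$
Hence such a plan is optimal if and only if $s=0$ $\pi$-a.e.

Define $U(z):=\sup_{y\in Y_0}(z\cdot p(y)-v(y))$. Then $U\circ z\leq u$ on $X_0$, and the conjugate function satisfies $U^*\circ p\leq v$ on $Y_0$. Since $s$ vanishes almost everywhere for an optimal plan, Young's inequality shows that both inequalities are equalities almost everywhere. Therefore the condition $s=0$ $\pi$-a.e.\ is equivalent to (\ref{contact}).
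\end{proof}

\section{Subdifferentials and a conditional Lyapunov theorem}\label{sec:lemmas}

We write $\ri$ and $\rb$ for the relative interior and the relative boundary, $\mathcal H^l$ for Hausdorff measure, and $\pr:\R^{d+m}\to\R^d$ for the projection onto the first factor. Put
$$
K(x):=\partial U(z(x)),\qquad \Sigma:=\{x:\dim K(x)=m\}.
$$
For $x\in\Sigma$, let
$$
F(x):=\{z\in\R^{d+m}: K(x)\subset\partial U(z)\}.
$$
This set contains $z(x)$. Let $\Sigma_0$ consist of those $x\in\Sigma$ for which $F(x)=\{z(x)\}$, and let $\Sigma_1:=\Sigma\setminus\Sigma_0$.

\begin{lemma}\label{faces}
Let $x\in\Sigma$ and $p\in\ri K(x)$. Then $\partial U^*(p)=F(x)$. If $p\in K(x')$ and $\dim K(x')\leq m$, then $K(x')=K(x)$.
\end{lemma}

\begin{proof}
Suppose that $p\in\partial U(z)$. The non-negative function $q\mapsto U(z)+U^*(q)-z\cdot q$ is affine on $K(x)$ and vanishes at the relative interior point $p$. Hence it vanishes on $K(x)$, that is, $K(x)\subset\partial U(z)$. This proves the first assertion.

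In the second assertion we get $K(x)\subset K(x')$, and the two sets have the same affine hull. So $p\in\ri K(x')$, and the opposite inclusion follows by symmetry.
\end{proof}

We need a measurable way to label the sets $K(x)$. The graph of $\partial U$ is closed, so the point $N(x,q)$ of $K(x)$ nearest to $q$ is a Borel function of $(x,q)$ where $K(x)\neq\varnothing$. Taking rational $q$, we see that $\dim K(x)$ is a Borel function. The same applies to $\dim\partial U^*(p)$.

For $x\in\Sigma$, let $k(x)$ be the mean of $N(x,\cdot)$ with respect to the standard Gaussian measure. It is the barycenter of a measure with support $K(x)$, so $k(x)\in\ri K(x)$. By Lemma \ref{faces},
$$
k(x)=k(x')\iff K(x)=K(x'),\qquad F(x)=\partial U^*(k(x)).
$$
In particular, $\Sigma_0$ and $\Sigma_1$ are Borel. So is the relation $p\in\ri K(x)$, which means that $p+(p-k(x))/j\in K(x)$ for some $j\in\mathbb N$.

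We will use the following result from \cite{CD}.

\begin{theorem}[Caravenna--Daneri]\label{CD}
Let $M:\R^D\to\R$ be convex. The conditional measures of Lebesgue measure on the convex sets $(\nabla M)^{-1}(p)$ are almost all equivalent to the Hausdorff measures of the corresponding dimensions. In particular, a Borel set is Lebesgue negligible if, for every $l$, it meets each $l$-dimensional set $(\nabla M)^{-1}(p)$ in an $\mathcal H^l$-null set.
\end{theorem}

Part (a) of the next lemma is a standard fact about monotone operators (see \cite{AA}). Part (b) is what will allow us to apply Lyapunov's theorem.

\begin{lemma}\label{atomless}
{\rm(a)} $\dim K(x)\leq m$ for $\lambda$-a.e.\ $x$.

{\rm(b)} Almost all conditional measures $\mu^\kappa$ of $\mu|_{\Sigma_1}$ on the sets $\{k=\kappa\}$ are atomless.
\end{lemma}

\begin{proof}
Let $M(q):=\min_z\big(U(z)+\frac12|q-z|^2\big)$, and let $J(q)$ be the minimizer. Then $M$ is convex and differentiable, and $J$ is $1$-Lipschitz. Moreover, $q=J(q)+\nabla M(q)$ is the only decomposition $q=z+p$ with $p\in\partial U(z)$ (see \cite[\S31]{Rock}). Put $J_1:=\pr\circ J$. Then
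$$
J_1^{-1}(x)\supset z(x)+K(x),\qquad (\nabla M)^{-1}(p)=p+\partial U^*(p).
$$
By the coarea formula, for every Borel set $A\subset\R^{d+m}$,
\begin{equation}\label{coarea}
\int_{\R^d}\mathcal H^m\big(A\cap J_1^{-1}(x)\big)\; dx\leq\lambda(A).
\end{equation}
Taking balls for $A$, we see that $\mathcal H^m$ is locally finite on $K(x)$ for almost every $x$. This proves (a).

For (b), consider the Borel set $E:=\{x\in\Sigma_1:\mu^{k(x)}(\{x\})>0\}$. It meets each level set of $k$ in an at most countable set. Let
$$
A:=\{z(x)+p\;:\;x\in E,\ p\in\ri K(x)\}.
$$
This set is Borel, since $x$ and $p$ are recovered from $q=z(x)+p$ as $J_1(q)$ and $\nabla M(q)$.

The points of $A\cap(\nabla M)^{-1}(p)$ correspond to those $x\in E$ for which $p\in\ri K(x)$. By Lemma \ref{faces}, all these $x$ have the same label $k(x)$, so there are at most countably many of them. If there is at least one, then $(\nabla M)^{-1}(p)=p+F(x)$ has positive dimension. Theorem \ref{CD} gives $\lambda(A)=0$.

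On the other hand, the integrand in (\ref{coarea}) is positive for every $x\in E$. Hence $\lambda(E)=0$, and so $\mu(E)=0$.
\end{proof}

The last tool is a conditional form of the theorems of Lyapunov and Dvoretzky--Wald--Wolfowitz (see \cite{DWW,DE}). For completeness we prove it by Lindenstrauss's argument \cite{Lind}.

\begin{lemma}[Lyapunov]\label{lyap}
Let $\sigma$ be a finite measure on $\R^d$, and let $k$ be a Borel mapping to a Euclidean space such that almost all conditional measures $\sigma^\kappa$ are atomless. Let $f:\R^d\to\R^l$ be bounded and Borel, with first component $1$.

{\rm(a)} If $a_1,\dots,a_r\geq0$ are Borel and $\sum a_j=1$, then there is a Borel partition $A_1,\dots,A_r$ of $\R^d$ such that $\int_{A_j}f\,d\sigma^\kappa=\int a_jf\,d\sigma^\kappa$ for all $j$ and almost all $\kappa$.

{\rm(b)} There is a Borel function $\xi:\R^d\to[0,1]$ that takes $f\sigma^\kappa$ to $\left(\int f\,d\sigma^\kappa\right)\lambda|_{[0,1]}$ for almost all $\kappa$.
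\end{lemma}

\begin{proof}
Note first that every finite measure absolutely continuous with respect to $\sigma$ also has atomless conditional measures.

(a) The tuples $(g_j)$ with $g_j\geq0$, $\sum g_j=1$ and $\int g_jf\,d\sigma^\kappa=\int a_jf\,d\sigma^\kappa$ a.e.\ form a non-empty weak$^*$ compact convex subset of $L^\infty(\sigma)^r$. Take an extreme point. If it does not consist of indicators, then $g_i,g_j\geq\varepsilon$ on a set $C$ of positive measure, for some $i\neq j$ and $\varepsilon>0$.

Identify $\R^d$ with $\R$ by a Borel isomorphism, and cut $C$ at conditional quantiles into parts $C_0,\dots,C_l$ of equal conditional measure. Choose measurably a unit vector $c(\kappa)\in\R^{l+1}$ with $\sum_t c_t(\kappa)\int_{C_t}f\,d\sigma^\kappa=0$. The function $\phi:=\varepsilon\sum_t (c_t\circ k)1_{C_t}$ is non-zero, and we can replace $(g_i,g_j)$ by $(g_i\pm\phi,g_j\mp\phi)$. This contradicts extremality.

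(b) Apply (a) with $a_1=a_2=\frac12$, then apply it to the restrictions of $\sigma$ to the two parts, and so on. These partitions define the binary digits of $\xi$.
\end{proof}

\section{The structure of an optimal plan}\label{sec:main}

Lemmas \ref{dual} and \ref{atomless} already show that, for every optimal plan, $\pi^x$ is concentrated on the convex set $\pr K(x)$, whose dimension is at most $n-1$. We now gain one more dimension. The reason is that the mass sent to the relative interior of $K(x)$ forms a separate mixing problem, in which all admissible plans have the same cost.

\begin{theorem}\label{main}
Let $\mu_1,\dots,\mu_n,\nu$ be probability measures on $\R^d$ with finite second moments, where $n\geq2$ and the $\mu_i$ are absolutely continuous. Then each of the problems (\ref{fixed}) and (\ref{free}) has a solution $\pi$ with the following properties.

{\rm(a)} For $\mu$-a.e.\ $x$, the support of $\pi^x$, with at most one point removed, lies in an affine subspace of dimension at most $n-2$ or in the relative boundary of a closed convex set of dimension $n-1$. In particular, $\mathcal H^{n-2}$ is locally finite on $\supp\pi^x$.

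{\rm(b)} If $n=2$, then there are Borel mappings $T_1,T_2:\R^d\to\R^d$ and $a:\R^d\to[0,1]$ such that
$$
\pi^x=a(x)\delta_{T_1(x)}+(1-a(x))\delta_{T_2(x)}\qquad\mu\text{-a.e.}
$$
\end{theorem}

\begin{proof}
It is enough to consider (\ref{fixed}), since we can take for $\nu$ the second marginal of a solution of (\ref{free}). Start with any optimal plan $\pi$, and put
$$
I:=\{(x,y)\;:\;x\in\Sigma,\ p(y)\in\ri K(x)\}.
$$

\emph{Step 1. The constraint holds on $I$ for each label separately.} For $\nu$-a.e.\ $y$ we have $\int h\,d\pi^y=0$, and $\pi^y$ is concentrated on the set of $x$ with $p(y)\in K(x)$ and $\dim K(x)\leq m$. If $(x,y)\in I$ for one point $x$ of this set, then by Lemma \ref{faces} the same is true for all its points, and $k$ is constant on it. Therefore
\begin{equation}\label{separate}
\int_I h(x)\varphi(k(x),y)\; d\pi=0\quad\text{for all bounded Borel }\varphi.
\end{equation}

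\emph{Step 2. Points outside $\Sigma_1$.} For $\mu$-a.e.\ $x\notin\Sigma$, the measure $\pi^x$ is concentrated on the convex set $\pr K(x)$ of dimension at most $m-1$.

For $\pi$-a.e.\ $(x,y)\in I$ with $x\in\Sigma_0$ we have $\partial U^*(p(y))=\{z(x)\}$. Hence $\pi^y=\delta_x$, and so $h(x)=0$. At points with $h(x)=0$, the set $\pr K(x)$ is contained in the subdifferential at $x$ of the single convex function $U(\cdot,0)$. So it has at most one element for $\lambda$-almost all such points. Consequently, for $\mu$-a.e.\ $x\in\Sigma_0$, the measure $\pi^x$ is either a Dirac measure or concentrated on $\pr(\rb K(x))$.

We will not change $\pi^x$ for $x\notin\Sigma_1$.

\emph{Step 3. Replacing the interior part by a mapping.} Let $\pi'$ be the restriction of $\pi$ to $I\cap(\Sigma_1\times\R^d)$, and let $a_0\mu$ be its first marginal. Let $\nu^\kappa$ be the conditional law of $y$ given $k(x)=\kappa$ under $\pi'$. Consider any measure $\sigma\leq\mu|_{\Sigma_1}$ such that
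\begin{equation}\label{sigma}
\sigma\circ k^{-1}=(a_0\mu)\circ k^{-1},\qquad \int h\,d\sigma^\kappa=0\ \text{ for a.e. }\kappa.
\end{equation}
By (\ref{separate}), the measure $a_0\mu$ is one example.

Lemma \ref{atomless} allows us to apply Lemma \ref{lyap}(b) to $\sigma$ and $f=(1,h)$, which gives a function $\xi$. Choose a Borel mapping $R$ such that $R(\kappa,\cdot)$ takes $\lambda|_{[0,1]}$ to $\nu^\kappa$, and put
$$
T(x):=R(k(x),\xi(x)),\qquad \pi_\sigma:=\sigma\circ(\mathrm{id},T)^{-1}.
$$
For almost every $\kappa$, the mapping $T$ takes $\sigma^\kappa$ to $\nu^\kappa$ and $h\sigma^\kappa$ to zero. Thus $\pi_\sigma$ has the same second marginal as $\pi'$, and both measures satisfy (\ref{con}).

On $\{k=\kappa\}$ the set $K(x)$ is a fixed set $K_\kappa$, and $p(y)\in K_\kappa$ for $\nu^\kappa$-a.e.\ $y$. Hence $\pi_\sigma$ satisfies (\ref{contact}).

\emph{Step 4. Proof of {\rm(a)}.} Take $\sigma=a_0\mu$. The plan $\pi-\pi'+\pi_\sigma$ belongs to $\Pi(\vmu,\nu)$ and is optimal by Lemma \ref{dual}. Its conditional measure at almost every $x\in\Sigma$ is concentrated on the union of $\pr(\rb K(x))$ and one point.

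If $\pr$ is injective on the affine hull of $K(x)$, then $\pr(\rb K(x))$ is the relative boundary of a closed convex set of dimension $m$. Otherwise it lies in an affine subspace of dimension at most $m-1$. Together with Step 2, this proves (a).

\emph{Step 5. Proof of {\rm(b)}.} Now $m=1$. By Step 2, $\pi^x$ is concentrated on at most two points for almost every $x\notin\Sigma_1$. On $\Sigma_1$, the plan of Step 4 may use three points, so we choose $\sigma$ differently.

For $x\in\Sigma_1$, the set $K(x)$ is a segment, a ray or a line. Denote its endpoints, when they exist, by $p_1(x),p_2(x)$ in lexicographic order. They are constant on the level sets of $k$. For $j=1,2$ put $a_j(x):=\pi^x(\{y:p(y)=p_j(x)\})$, with $a_j(x)=0$ if that endpoint is absent. Then $a_0+a_1+a_2=1$ almost everywhere on $\Sigma_1$.

Lemma \ref{lyap}(a), applied to $\mu|_{\Sigma_1}$ and $f=(1,h)$, gives a partition $A_0,A_1,A_2$ of $\Sigma_1$. The measure $\sigma:=\mu|_{A_0}$ satisfies (\ref{sigma}). For $j=1,2$ and bounded Borel $\varphi$,
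$$
\int_{A_j} f\,\varphi(\pr p_j)\; d\mu=\int_{\Sigma_1} a_jf\,\varphi(\pr p_j)\; d\mu.
$$
Replace $\pi$ over $\Sigma_1$ by the plan that sends $x\in A_0$ to the point $T(x)$ of Step 3, and $x\in A_j$ to $\pr p_j(x)$ for $j=1,2$. This preserves both marginals and conditions (\ref{con}) and (\ref{contact}).

The new plan is therefore optimal, and its conditional measures are concentrated on at most two points. In particular, it satisfies (a). Ordering these points lexicographically gives $T_1$ and $T_2$.
\end{proof}

\begin{remark}
The conclusion need not hold for every optimal plan. If $\mu_1,\mu_2$ have the densities $(1\pm x)/2$ on $[-1,1]$, then $h(x)=x$ and $\int xy\,d\pi=0$ on $\Pi(\vmu,\nu)$. So all admissible plans, including $\mu\otimes\nu$, solve (\ref{fixed}).
\end{remark}

\section{Sharpness for three or more measures}\label{sec:sharp}

Let $1\leq r\leq\min(n-2,d)$ and $Q:=[0,1]^d$. We write $x=(x',x'')$, where $x'\in\R^r$. The next lemma shows that the multivalued inverse of a very general mapping can be a part of the unique optimal plan.

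\begin{lemma}\label{universal}
Let $S:Q\to Q$ be a Borel mapping of the form $S(y)=(S'(y),y'')$. Let $\nu$ be a probability measure on $Q$ such that $\nu$ and $\nu\circ S^{-1}$ are absolutely continuous. Then there are mutually equivalent absolutely continuous measures $\mu_1,\dots,\mu_n$ with compact support for which (\ref{fixed}) and (\ref{free}) have the same unique solution $\pi_S$, and
$$
\pi_S|_{Q\times\R^d}=\tfrac12\,\nu\circ(S,\mathrm{id})^{-1}.
$$
\end{lemma}

\begin{proof}
Take a simplex in $\R^r$ with vertices $v_0,\dots,v_r$ whose interior contains $[-1,0]^r$. Put $R_j(y):=(2y'+v_j,y'')$ and $Q_j:=R_j(Q)$. After dilating the simplex, we may assume that $Q,Q_0,\dots,Q_r$ are disjoint. Let $\alpha_j(y)>0$ be the barycentric coordinates of $-S'(y)$. Define
$$
\pi_S:=\frac12\int\Big(\delta_{(S(y),y)}+\sum_{j=0}^r\alpha_j(y)\,\delta_{(R_j(y),y)}\Big)\, d\nu(y),\qquad
h(x):=\begin{cases}(1,x'),&x\in Q,\\ (-1,v_j),&x\in Q_j.\end{cases}
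$$
The first marginal $\mu$ of $\pi_S$ is absolutely continuous. Condition (\ref{con}) holds because $\sum\alpha_jv_j=-S'$. We take the measures $\mu_i$ from Remark \ref{realize}.

Put $\psi(y):=(|y'|^2,-2y')$. By (\ref{con}), a plan in $\Pi(\vmu)$ of finite cost keeps its cost if we replace $|x-y|^2$ by
$$
|x-y|^2-h(x)\cdot\psi(y)=|x''-y''|^2+\begin{cases}|x'|^2,&x\in Q,\\ |x'-y'|^2+|y'|^2+2v_j\cdot y',&x\in Q_j.\end{cases}
$$
For $x\in Q$, the minimum over $y\in\R^d$ is attained exactly when $y''=x''$. For $x\in Q_j$, it is attained exactly when $x=R_j(y)$. Thus $\pi_S$ solves (\ref{free}). Any other solution $\pi$ coincides with $\pi_S$ over the sets $Q_j$ and satisfies $y''=x''$.

By (\ref{con}), the restrictions of $\pi$ and $\pi_S$ to $Q\times\R^d$ give equal integrals to all functions $\varphi(y)$ and $x'\varphi(y)$. They also have the same first marginal. So they give equal integrals to
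$$
|x'-S'(y)|^2=|x'|^2-2x'\cdot S'(y)+|S'(y)|^2.
$$
For $\pi_S$ this integral is zero. Hence $x=S(y)$ $\pi$-a.e.\ on $Q\times\R^d$, and $\pi=\pi_S$. The unique solution of (\ref{free}) is also the unique solution of (\ref{fixed}) for its own second marginal.
\end{proof}

\begin{theorem}\label{sharp}
Let $n\geq3$ and $d\geq1$. For each of the following assertions, there are compactly supported measures $\mu_1,\dots,\mu_n,\nu$ such that (\ref{fixed}) and (\ref{free}) have the same unique solution $\pi$ and the assertion holds.

{\rm(a)} All the measures have bounded densities, and for $x$ in a set of $\mu$-measure $\frac12$ the measure $\pi^x$ vanishes on every set of Hausdorff dimension less than $\min(n-2,d)$.

{\rm(b)} All the measures have densities in $C^\infty(\R^d)$, and for $x$ in a set of $\mu$-measure $\frac12$ the measure $\pi^x$ has infinite support.
\end{theorem}

\begin{proof}
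(a) Apply Lemma \ref{universal} with $r=\min(n-2,d)$ and $\nu=\lambda|_Q$. Let $S'$ act on each of the first $r$ coordinates by keeping only the binary digits in positions $1,4,9,\dots$. Then $S$ preserves $\nu$, so all the densities are bounded.

For almost every $x\in Q$, the remaining digits of these coordinates are independent and uniform under $\pi^x$. Hence a dyadic cube of side $2^{-l}$ has $\pi^x$-measure at most $2^{-r(l-\sqrt l)}$. It follows that $\pi^x$ vanishes on $\mathcal H^s$-null sets for every $s<r$.

(b) Take $r=1$ and a smooth probability density $\beta$ with compact support in $(0,1)$. Let $c_j$, $j\geq1$, be proportional to $e^{-j^2}$ with sum $1$. Put $S'(y):=2^jy_1-1$ for $2^{-j}<y_1\leq2^{1-j}$, and let $\nu$ have the density
$$
\sum_{j\geq1}c_j2^j\beta(2^jy_1-1)\,\beta(y_2)\cdots\beta(y_d).
$$
Then $\nu\circ S^{-1}$ has the density $\beta(x_1)\cdots\beta(x_d)$. The functions $\alpha_j$ are affine in $S'$, and the numbers $c_j$ decrease faster than any exponential, so all the densities in the construction are smooth. For $\mu$-a.e.\ $x\in Q$ we have $\pi^x=\sum_jc_j\delta_{(2^{-j}(x_1+1),\,x'')}$.
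\end{proof}

\begin{remark}
The densities in (a) are not smooth, although each $\rho_i$ is affine on each of the boxes $Q,Q_j$. We do not know whether smooth densities always admit an optimal plan with purely atomic conditional measures when $n\geq3$.
\end{remark}

\section{The nonexistence of an optimal mapping}\label{sec:monge}

It remains to show that the second mapping in Theorem \ref{main}(b) is needed. We construct an example for every $n\geq2$, and then prove that its splitting survives perturbations.

Let $e$ be the first basis vector of $\R^d$, let $e_1,\dots,e_m$ be the standard basis of $\R^m$, and put $\mathbf 1:=\sum e_j$. For $w\in\R^m$ we write $\bar w:=w\cdot\mathbf 1/m$. For $0<\delta<\frac14$, define
$$
B:=e+[-\delta,\delta]^d,\qquad L_\pm:=\diag(\pm2,1,\dots,1),\qquad E_\pm:=L_\pm B.
$$
Put $L^2:=L_+^2=L_-^2$. Let $s^\pm\in\R^m$ have the coordinates $s_j^\pm:=10(2j-m-1)-1\pm2$. Then $\bar s^\pm=-1\pm2$, and so
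\begin{equation}\label{L}
y+\bar s^\pm y_1e=L_\pm y.
\end{equation}

The $2m+1$ boxes $B$ and $E_\pm+s_j^\pm e$ are disjoint. Let $h^0:\R^d\to\R^m$ be smooth and bounded, equal to $x_1\mathbf 1/m$ on $B$ and to $-e_j$ on $E_\pm+s_j^\pm e$. For $y\in E_\pm$ put
$$
x^0(y):=L_\pm^{-1}y,\qquad x^j(y):=y+s_j^\pm e\quad(1\leq j\leq m),
$$
and $z^j(y):=\big(x^j(y),h^0(x^j(y))\big)$ for $0\leq j\leq m$. The mappings $z^j$ are $1$-Lipschitz on each of $E_+$ and $E_-$. With a normalizing constant $c$, define
$$
\pi^0:=c\int_{E_+\cup E_-}\Big(\delta_{(x^0(y),y)}+\frac{|y_1|}{2m}\sum_{j=1}^m\delta_{(x^j(y),y)}\Big)\, dy.
$$
This plan satisfies (\ref{con}) with $h=h^0$. Let $\mu^0,\nu^0$ be its marginals, and let $\mu_i^0=\rho_i^0\mu^0$, where $\rho_i^0=1+b_i\cdot h^0$, be as in Remark \ref{realize}.

\begin{lemma}\label{model}
The plan $\pi^0$ is the unique solution of (\ref{fixed}) and of (\ref{free}) for these data. Its conditional measure at $x\in B$ is $\frac12(\delta_{L_+x}+\delta_{L_-x})$.
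\end{lemma}

\begin{proof}
Put $w^0(y):=s^\pm y_1$ for $\pm y_1\geq0$. The components of $w^0$ are convex. By (\ref{con}), problem (\ref{free}) amounts to maximizing the integral of
$$
x\cdot y+h^0(x)\cdot w^0(y)-\tfrac12|y|^2.
$$
For $x\in E_\pm+s_j^\pm e$, this function is strictly concave in $y$, with maximum at $x-s_j^\pm e$. For $x\in B$, it equals $2x_1|y_1|+\sum_{i\geq2}x_iy_i-\frac12|y|^2$, and its maximizers are $L_\pm x$. Hence $\pi^0$ is optimal.

Any optimal plan $\pi$ coincides with $\pi^0$ outside $B\times\R^d$ and satisfies $x=x^0(y)$ on $B\times\R^d$. By (\ref{con}), the restrictions of $x_1\pi$ and $x_1\pi^0$ to $B\times\R^d$ have the same second marginal. So $\pi=\pi^0$. The last assertion follows from the definition of $\pi^0$.
\end{proof}

Recall that a set $\Gamma\subset\R^{d+m}\times\R^{d+m}$ is monotone if $(z-z')\cdot(p-p')\geq0$ for all $(z,p),(z',p')\in\Gamma$. The next lemma will control the multiplier $w$ of a perturbed problem.

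\begin{lemma}\label{twopoint}
There are $\theta_0,C_0>0$, depending only on $n$, with the following property. Let $\Gamma$ be monotone, $y^*\in E_\pm$, $0\leq\theta\leq\theta_0$, $p=(y,w)$ and $p'=(y',w')$. Suppose that for every $j=0,\dots,m$ the set $\Gamma$ contains pairs $(\zeta_j,p)$ and $(\zeta_j',p')$ with $\zeta_j,\zeta'_j$ within distance $\theta$ of $z^j(y^*)$. Then
$$
|w-w'-s^\pm(y_1-y_1')|\leq C_0\theta|y-y'|.
$$
\end{lemma}

\begin{proof}
Put $r:=w-w'-s^\pm(y_1-y_1')$ and $t:=|y_1^*|/2$. For $j\geq1$,
$$
z^j(y^*)-z^0(y^*)=\big((s_j^\pm+t\bar s^\pm)e,\,-e_j-t\mathbf 1/m\big).
$$
The scalar product of this vector with $p-p'$ is $-(r_j+t\bar r)$. By monotonicity, both $\zeta_j-\zeta_0'$ and $\zeta_0-\zeta_j'$ have a non-negative scalar product with $p-p'$. Hence $|r_j+t\bar r|\leq2\theta|p-p'|$. Since $t>0$,
$$
|r|\leq|r+t\bar r\mathbf 1|\leq2\sqrt m\,\theta\big((1+|s^\pm|)|y-y'|+|r|\big).
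$$
The assertion follows with $\theta_0=1/(4\sqrt m)$.
\end{proof}

\begin{theorem}\label{open}
Let $n\geq2$, $d\geq1$, and let $\Omega\subset\R^d$ be a closed cube. Consider tuples $(f_1,\dots,f_n,\nu)$ of strictly positive probability densities $f_i\in C^2(\Omega)$ and a probability measure $\nu$ on $\Omega$, with the $C^2$ norm for $f_i$ and the total variation norm for $\nu$. There is a non-empty open set of such tuples for which the Monge problem (\ref{monge}) with $\mu_i=f_i\lambda$ has no solution. In particular, this happens for some measures $\mu_1,\dots,\mu_n,\nu$ with positive polynomial densities.
\end{theorem}

\begin{proof}
The number $\delta$ will be chosen in terms of $n$ and $d$; in particular, $5\sqrt d\,\delta\leq\theta_0$. Applying a similarity, we may assume that $\Omega$ contains the supports of $\mu^0$ and $\nu^0$. For $\eta>0$, the conditions
\begin{equation}\label{nbhd}
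\|\mu_i-\mu_i^0\|<\eta,\qquad\|\nu-\nu^0\|<\eta,\qquad\|\rho_i-\rho_i^0\|_{C^2(B)}<\eta\qquad(1\leq i\leq n)
\end{equation}
define an open set of tuples. It is non-empty. Indeed, take $f_i=c_i\rho_i^0f$, where $f$ is a smooth positive density close in $L^1$ to that of $\mu^0$. The normalizing constants $c_i$ are close to $1$, and $\rho_i=nc_i\rho_i^0/\sum_jc_j\rho_j^0$.

The values of (\ref{fixed}) and (\ref{monge}) are equal. This is proved in \cite{Sokolov} for atomless $\nu$, and the argument is general. Given an optimal $\pi$, split $\Omega$ into finitely many sets $\Omega_j$ of diameter at most $\varepsilon$. Apply Lemma \ref{lyap}(a) with constant $k$ to the mapping $(1,h,x)$ and the weights $\pi^x(\Omega_j)$. By Lemma \ref{lyap}(b), there is a mapping $T$ that takes every $\mu_i|_{A_j}$ to $\nu|_{\Omega_j}$. Then $\int x\cdot T\,d\mu$ differs from $\int x\cdot y\,d\pi$ by at most $2\varepsilon\int|x|\,d\mu$.

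So it is enough to show that, for small $\eta$, no solution of (\ref{fixed}) is induced by a mapping. Assume the contrary. Then we have a sequence of problems satisfying (\ref{nbhd}) with $\eta\to0$, and optimal plans $\pi_l$ induced by mappings $T_l$.

In the $l$-th problem, define $h_l$ by $\rho_i=1+b_i\cdot h_l$. The mappings $h_l$ are uniformly bounded, $h_l\to h^0$ in $C^2(B)$, and $\int|h_l-h^0|\,d\pi_l\to0$. The matrices $\int h_lh_l^Td\pi_l$ converge to $\int h^0(h^0)^Td\mu^0$, which is invertible. Let $U_l,w_l,z_l,p_l$ be given by Lemma \ref{dual}. Then $\int|w_l|\,d\pi_l$ is bounded.

\emph{Step 1. The limit of the plans and multipliers.} The laws of $(z_l(x),p_l(y))$ under $\pi_l$ are uniformly tight. Passing to a subsequence, we may assume that they converge to the law $\gamma$ of a random vector $((X,Z),(Y,W))$. Here $X\sim\mu^0$, $Y\sim\nu^0$ and
$$
Z=h^0(X),\qquad\E|W|<\infty,\qquad\E[Z\,|\,Y,W]=0.
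$$
The support of $\gamma$ is cyclically monotone. By Rockafellar's theorem, it lies in the graph of $\partial V$ for a proper lower semi-continuous convex function $V$. The variables $V(X,Z)$ and $V^*(Y,W)$ are integrable, since their sum is integrable and both functions have affine minorants.

Let $X'$ have the conditional law $(\pi^0)^Y$ given $(Y,W)$. Then $X'\sim\mu^0$, and by Young's inequality
$$
\E[X'\cdot Y]=\E[X'\cdot Y+h^0(X')\cdot W]\leq\E V(X,Z)+\E V^*(Y,W)=\E[X\cdot Y].
$$
The law of $(X,Y)$ is admissible, so it equals $\pi^0$ by Lemma \ref{model}.

The vectors $h^0(x^j(y))$ are $\frac{|y_1|}{2m}\mathbf 1,-e_1,\dots,-e_m$. They have the following property, uniformly in $y\in E_+\cup E_-$:
\begin{equation}\label{hull}
\text{the convex hull of any $m$ of them is at a positive distance from $0$.}
\end{equation}
Since $\E[Z\,|\,Y,W]=0$, it follows that for almost every value $(y,w)$ all $m+1$ pairs $(z^j(y),(y,w))$ belong to $\supp\gamma$. Take two such values with $y,y'$ in the same box $E_\pm$. Lemma \ref{twopoint} with $y^*=y$ and $\theta=|y-y'|$ gives
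$$
|w-w'-s^\pm(y_1-y_1')|\leq C_0|y-y'|^2.
$$
These points $y$ are dense in the convex set $E_\pm$. Hence $W=s^\pm Y_1+c^\pm$ on $\{Y\in E_\pm\}$ for some constant vectors $c^\pm$.

Apply monotonicity to the points of $\supp\gamma$ with $j=0$ that correspond to $y=L_+x$ and $y'=L_-x'$. By (\ref{L}),
$$
(x-x')\cdot\big(L^2(x-x')+(\bar c^+-\bar c^-)e\big)\geq0\quad\text{for all }x,x'\in B.
$$
Taking $x-x'$ to be a small multiple of $e$ of either sign, we get $\bar c^+=\bar c^-=:\bar c$.

\emph{Step 2. Most of each box $E_\pm$ receives mass from $B$.} By Step 1 and (\ref{nbhd}), there are $\varepsilon_l\to0$ and Borel subsets $\Gamma_l$ of the graph of $T_l$ with $\pi_l(\Gamma_l)\to1$ on which the following holds. Condition (\ref{contact}) is satisfied, $x\in\supp\mu^0$, $y\in E_\pm$ for one of the signs, and for some $j$
$$
|w_l(y)-s^\pm y_1-c^\pm|\leq\varepsilon_l,\qquad|z_l(x)-z^j(y)|\leq\varepsilon_l.
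$$
We call $j$ the type of the pair $(x,y)$. For large $l$, pairs of type $0$ have $x\in B$.

Let $D_l^\pm$ be the set of $y\in E_\pm$ for which $\pi_l^y$ gives positive mass to the pairs of every type. If a type is missing, then (\ref{con}), (\ref{hull}) and the boundedness of $h_l$ force $\pi_l^y(\{x:(x,y)\notin\Gamma_l\})$ to exceed a fixed positive constant, for large $l$. So the $\pi_l$-probability that $y\in D_l^+\cup D_l^-$ tends to $1$. The second marginals converge in total variation to $\nu^0$, whose density is bounded below on $E_\pm$. Therefore
\begin{equation}\label{volume}
\lambda(L_\pm D_l^\pm)\to\lambda(L_\pm E_\pm)=4\lambda(B).
\end{equation}

\emph{Step 3. Comparing volumes.} Let $\Gamma_l^\pm$ be the set of pairs of type $0$ with $y\in D_l^\pm$. On $\Gamma_l^+\cup\Gamma_l^-$ define
$$
g(x,y):=y+Dh_l(x)^Tw_l(y),\qquad G(x,y):=g(x,y)+\delta x.
$$
Below, $o(1)$ is uniform as $l\to\infty$, and $\Delta$ denotes the difference of the values at two pairs. Since $Dh^0(x)^Tw=\bar we$ on $B$, identity (\ref{L}) gives
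\begin{equation}\label{image}
G(x,y)=L^2x+\delta x+\bar ce+o(1).
\end{equation}
The values $w_l(y)$ are bounded on these sets, and $D^2h_l\to0$ uniformly on $B$. By Taylor's formula, $\Delta g\cdot\Delta x=\Delta z_l\cdot\Delta p_l+o(1)|\Delta x|^2$, and the first term on the right is non-negative. So for large $l$
\begin{equation}\label{expand}
|\Delta G|^2\geq|\Delta g|^2+\tfrac12\delta^2|\Delta x|^2.
\end{equation}
Thus $G$ determines $x$, and $x$ determines $y=T_l(x)$. Hence the sets $G(\Gamma_l^+)$ and $G(\Gamma_l^-)$ are disjoint. They are Souslin sets, so they are Lebesgue measurable.

Now take two pairs from the same set $\Gamma_l^\pm$. By the definition of $D_l^\pm$, Lemma \ref{twopoint} applies to the graph of $\partial U_l$ with $\theta=5\sqrt d\,\delta$, for large $l$. Together with (\ref{L}), it gives
$$
|\Delta g-L_\pm\Delta y|\leq5\sqrt d\,C_0\delta|\Delta y|+o(1)(|\Delta x|+|\Delta y|).
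$$
By (\ref{expand}), for small $\delta$ and large $l$ we obtain $|L_\pm\Delta y|\leq(1+C_1\delta)|\Delta G|$, where $C_1$ depends only on $n$ and $d$. So $L_\pm D_l^\pm$ is the image of $G(\Gamma_l^\pm)$ under a $(1+C_1\delta)$-Lipschitz mapping, and
$$
\lambda(L_+D_l^+)+\lambda(L_-D_l^-)\leq(1+C_1\delta)^d\,\lambda\big(G(\Gamma_l^+\cup\Gamma_l^-)\big).
$$
Letting $l\to\infty$ and using (\ref{volume}) and (\ref{image}), we get
$$
8\leq(1+C_1\delta)^d(4+\delta)(1+\delta)^{d-1}.
$$
This is false if $\delta$ was chosen small enough.
\end{proof}

Finally, we check that the second derivatives are needed in Theorem \ref{open}. For $0\leq\alpha<1$, let $\mathcal D_\alpha$ be the set of $n$-tuples of strictly positive probability densities that belong to the closure of $C^\infty(\Omega)$ in $C^{1,\alpha}(\Omega)$. It is a Baire space.

\begin{proposition}\label{generic}
There is a dense $G_\delta$ set of tuples in $\mathcal D_\alpha$ for which, for every $\nu$, problem (\ref{fixed}) has a unique solution, and this solution is induced by a mapping.
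\end{proposition}

\begin{proof}
Take $h=(\rho_1-1,\dots,\rho_m-1)$, and fix $j\leq m$ and $r>0$. For a $1$-Lipschitz convex function $V$ on $\R^{d+m}$, let $E(V,h)$ be the set of $x\in\Omega$ for which the derivative of $t\mapsto V(x,h(x)+te_j)$ jumps by at least $r$ at $t=0$. Put $\Theta(h):=\sup_V\lambda(E(V,h))$.

If $h_l\to h$ uniformly and $V_l\to V$ locally uniformly, then $\limsup E(V_l,h_l)\subset E(V,h)$. By the Arzel\`a--Ascoli theorem, $\Theta$ is upper semi-continuous. We show that each open set $\{\Theta<\eta\}$, $\eta>0$, is dense.

Start from smooth densities, and fix $N\geq2$ and $a\in(1+\alpha,2)$. Choose disjoint closed intervals $I_1,\dots,I_N\subset(0,1)$ of length $(N-1)/N^2$. Let $\zeta$ be a smooth $1$-periodic function equal to $i$ on $I_i$, and let $\chi_i$ be the indicator of $I_i+\mathbb Z$. Put
$$
h_\varepsilon(x):=h(x)+\varepsilon^a\zeta(x_1/\varepsilon)e_j.
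$$
Subtracting the $\mu$-mean from $h_\varepsilon$ does not change $\Theta$. With $\mu$ kept fixed, this defines tuples that converge to the original one in $\mathcal D_\alpha$ as $\varepsilon\to0$.

Given $V$, put $\phi_i(x):=V(x,h(x)+i\varepsilon^ae_j)$ and $D_i:=\varepsilon^{-a}(\phi_{i+1}-2\phi_i+\phi_{i-1})$. By convexity and the Lipschitz bound, $D_i\geq0$ and $\sum_{i=1}^ND_i\leq2$. Also, $D_i(x)\geq r$ whenever $x\in E(V,h_\varepsilon)$ and $\chi_i(x_1/\varepsilon)=1$.

The functions $\phi_i$ are Lipschitz and semiconvex, with constants depending only on $\|h\|_{C^2}$. So on each line parallel to $e$, the supremum and the total variation of $\partial_1D_i$ are $O(\varepsilon^{-a})$. Write $\chi_i-\lambda(I_i)$ as the second derivative of a periodic function and integrate by parts twice. Uniformly in $V$, this gives
$$
\int_\Omega D_i(x)\chi_i(x_1/\varepsilon)\; dx=\lambda(I_i)\int_\Omega D_i\; dx+O(\varepsilon+\varepsilon^{2-a}).
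$$
The set where all $\chi_i(x_1/\varepsilon)$ vanish has measure $\lambda(\Omega)/N+O(\varepsilon)$. Therefore
$$
\limsup_{\varepsilon\to0}\Theta(h_\varepsilon)\leq\lambda(\Omega)\Big(\frac1N+\frac2{rN}\Big),
$$
which proves the density.

By Baire's theorem, on a dense $G_\delta$ set we have $\Theta(h)=0$ for all $j$ and all rational $r>0$. Fix such a tuple and any $\nu$, and take $U$ from Lemma \ref{dual}. For large $R\in\mathbb N$, the function $U_R(z):=\inf_{z'}(U(z')+R|z-z'|)$ is convex and $R$-Lipschitz. Moreover, $\partial U_R(z)$ contains all elements of $\partial U(z)$ of norm at most $R$.

Taking $V=U_R/R$, we see that for almost every $x$ all $(y,w)\in\partial U_R(z(x))$ have the same $w$. The Lipschitz function $U_R\circ z$ is differentiable almost everywhere, and its gradient equals $y+Dh(x)^Tw$ for each such pair. So they also have the same $y$. Thus $K(x)$ has at most one element for almost every $x$, and by (\ref{contact}) all optimal plans are concentrated on the graph of one mapping.
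\end{proof}

\end{document}
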